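\documentclass[preprint,authoryear]{elsarticle}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newdefinition{theorem}{Theorem}
\newdefinition{lemma}{Lemma}
\newdefinition{proposition}{Proposition}
\newdefinition{corollary}{Corollary}[theorem]
\newcommand{\one}[1]{\mathbf{1}\{#1\}}

\begin{document}

\begin{frontmatter}
\title{Equilibria of Attacker-Defender Games under Arbitrary Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Attacker-Defender game with large, equal and commonly known endowments, Attacker wins about $1/e$ of all conflicts, and Defender keeps about $1/e$ of her wealth. We determine what remains of these rules when investments are continuous, each player knows their own endowment, and information is otherwise arbitrary under a common prior. If types are independent given public information, and Attacker expects to be at least as rich as Defender, he wins with probability exactly $1/e$, whatever the distribution of wealth. With correlated types, every win rate in $(0,1/2)$ occurs. Weighted by Defender's wealth, however, the win rate never exceeds $1/e$. Finally, we give a variational formula for the infimum, over all information structures and equilibria, of the share of expected wealth that Defender keeps. It lies strictly between $0.36$ and $1/e\approx0.368$. Complete information is thus almost, but not exactly, Defender's worst case.
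\end{abstract}
\end{frontmatter}

\section{Introduction}

In many conflicts, one party tries to take what the other already holds, and whatever is spent on protection is lost to both. \citet{meder22} analyze this situation as the Attacker-Defender (A-D) game. They find that with large and equal endowments, Attacker stays passive in a share $1/e$ of interactions and wins in another $1/e$. Defender retains $1/e$ of her endowment in expectation, and an amount equal to the rest is consumed by the conflict. They propose these `$1/e$-rules' as a guide to predation, war, and disputes over the control of firms.

Their analysis assumes complete information, as does the theory of contests with spillovers in \citet{baye12} and \citet{betto24}. Yet a predator can only guess the condition of its prey, and a state knows neither its rival's reserves nor what the rival's spies have reported. Private information is indeed a leading explanation of why conflicts occur \citep{fearon95}. An outside observer rarely knows who knows what. The value of the $1/e$-rules therefore depends on whether they survive when this is left unspecified.

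Solving the game one information structure at a time is not a promising route. Even for ordinary all-pay auctions, tractable solutions rest on monotonicity conditions \citep{siegel14}, and equilibria become intricate when these fail \citep{rentschler16,chi19}. We instead seek statements that hold across information structures, in the spirit of \citet{bergemann16} and of the analysis of first-price auctions by \citet{bergemann17}. Our starting point is a relation between the distributions of the two players' investments. Its closest predecessors concern common-value auctions. \citet{engelbrecht83} show that an informed and an uninformed first-price bidder have the same ex ante bid distribution, and \citet{einy17} show the same for monotone equilibria of all-pay auctions with connected information partitions. In the A-D game the relation takes a different form, and we derive it without ordering the types or assuming monotone strategies. We also use the notion of a strategically zero-sum game \citep{moulin78}, a randomized deviation from \citet{syrgkanis13}, and a family of bid distributions used by \citet{feldman16}.

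In Section \ref{sec:model}, we set up the game with continuous investments, a common prior, and privately known endowments. We prove a \emph{balance law}: attacks of any given size are at most as frequent as successful defenses of that size. The two are equally frequent if Attacker is \emph{rich}, meaning that he expects to own at least as much as Defender, and a mild regularity condition holds.

Section \ref{sec:independent} treats types that are independent given public information. Here Attacker wins with probability at most $1/e$, and a rich Attacker with probability exactly $1/e$. Section \ref{sec:correlated} allows correlation. The win rate can then be any number in $(0,1/2)$, but the wealth-weighted win rate is at most $1/e$ in every equilibrium of every information structure.

Section \ref{sec:cost} asks how much harm information can do. We characterize the largest share $\gamma^*$ of her expected wealth that Defender keeps in all equilibria of all information structures, and prove that $0.36<\gamma^*<1/e$. In particular, conflict always consumes less than $64\%$ of Defender's expected wealth, compared with $63.2\%$ under complete information and equal endowments. Section \ref{sec:conclusion} discusses implications and limitations.

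\section{Attack and defense under incomplete information}\label{sec:model}

An \emph{information structure} is a pair of random types $(t_A,t_D)$ with values in standard Borel spaces and a commonly known joint distribution. Attacker (he) observes $t_A$, which determines his endowment $R_A\geq0$. Defender (she) observes $t_D$, which determines her endowment $R>0$. We assume $E(R)<\infty$. Types may also contain any signals about the opponent's endowment or information.

The players simultaneously invest real amounts $i\in[0,R_A]$ and $j\in[0,R]$. Payoffs are those of \citet{meder22}, with Attacker's stated net of his endowment:
\[
\pi_A(i,j)=(R-j)\one{i>j}-i,\qquad \pi_D(i,j)=(R-j)\one{i\leq j}.
\]
A strategy is a measurable function of the player's type and of an independent private random number. In an \emph{equilibrium}, each player's investment almost surely maximizes their expected payoff given their type. We regard the equilibrium investments $i,j$ as random variables, write $\Pi_A,\Pi_D$ for the ex ante payoffs, and let $W=\{i>j\}$ be the event that Attacker wins.

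A \emph{public signal} is a random variable, possibly constant, that each player can compute from their own type. Three conditions appear in some of our results.
\begin{itemize}
\item Attacker is \emph{rich} if $R_A\geq E(R\mid t_A)$ almost surely. This holds whenever $R_A\geq R$.
\item The information structure is \emph{conditionally independent} if the types are independent given some public signal.
\item It is \emph{regular} if, given some public signal, the joint distribution of types is absolutely continuous with respect to the product of its marginals. This covers finite type spaces, types with a joint density, and all conditionally independent structures.
\end{itemize}
All proofs are in the Appendix.

\subsection{Equilibrium}

\begin{theorem}\label{thm:balance}
In every equilibrium of every information structure, and for every Borel set $B\subseteq(0,\infty)$,
\[
P(i\in B)\leq P(j\in B,\ i\leq j).
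\]
If Attacker is rich, then also $P(i\in B)\geq P(j\in B,\ i<j)$. If, in addition, the information structure is regular, then $P(i=j)=0$, so both relations are equalities.
\end{theorem}

\begin{corollary}\label{cor:balance}
In every equilibrium,
\[
P(W)\leq P(i=0)\qquad\text{and}\qquad E(i)\leq E\big(j\,\one{i\leq j}\big).
\]
Both are equalities if Attacker is rich and the information structure is regular.
\end{corollary}

\subsection{Interpretation}

When both sides invest approximately $x$, a small change by either side moves the same prize, $R-x$, between them. Summed over types, the marginal benefit of investing at level $x$ is therefore the same for both roles. The marginal costs differ. Attacker pays for an extra unit in every case, whereas Defender pays only if she survives, since she would otherwise have lost that unit anyway. Equating the two costs gives the balance law. A limited endowment may prevent Attacker from raising his investment, in which case only the inequality remains.

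The law explains why abstentions and victories are equally frequent in \citet{meder22}. It involves only investments, so it can be tested without observing beliefs.

\subsection{Discrete investments}

The original game has integer investments, and its $1/e$-rules arise as the unit becomes small relative to the endowments. With finitely many types, this limit leads to our model.

\begin{proposition}\label{prop:existence}
Fix an information structure with finitely many types. For a sequence $\delta_n\downarrow0$, take an equilibrium of each game in which investments must be multiples of $\delta_n$. Along any subsequence on which all types' mixed strategies converge weakly, the limit is an equilibrium of the continuous game, and payoffs and win probabilities converge. In particular, an equilibrium exists.
\end{proposition}

For infinite type spaces we do not claim existence in general. Our results apply to every equilibrium that exists.

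\section{Independent information}\label{sec:independent}

\subsection{Equilibrium}

\begin{theorem}\label{thm:independent}
In every equilibrium of a conditionally independent information structure,
\[
P(W)\leq\frac1e\leq P(i=0).
\]
If Attacker is rich, both are equalities.
\end{theorem}

The case of an uninformed Attacker has an explicit solution, obtained with the quantile method of \citet{engelbrecht83}. Let $Q$ be the quantile function of $R$. Using her private random number if necessary, Defender can write $R=Q(q)$, with $q$ uniform on $(0,1)$.

\begin{proposition}\label{prop:uninformed}
Suppose that Attacker has a single type and is rich. Let $\beta(q)=\int_0^q e^{s-q}Q(s)\,ds$. It is an equilibrium for Defender to invest $\beta(q)$, and for Attacker to invest $\beta(t)$, where $t\in[0,1]$ has distribution function $e^{t-1}$. In this equilibrium,
\[
E\big(R\,\one{i>j}\big)=\int_0^1(1-e^{q-1})Q(q)\,dq
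\qquad\text{and}\qquad
\Pi_D=\int_0^1 qe^{q-1}Q(q)\,dq.
\]
\end{proposition}

For constant $R$, both quantities equal $R/e$, and we recover the limit of the complete-information equilibrium.

\subsection{Interpretation}

Conditional independence covers complete information and independent private endowments. It also covers every situation in which one player knows all that the other knows, since the less informed player's type is then a public signal. In all these cases, a rich Attacker abstains in about $37\%$ of interactions, wins in $37\%$, and is repelled in $26\%$.

Payoffs do not share this invariance. Suppose that $R$ is uniform on an interval starting at zero. Against a rich Attacker, Defender keeps $1/e\approx37\%$ of her expected wealth if $R$ is public, and $2-4/e\approx53\%$ if it is hidden. She is defeated equally often in both cases. Secrecy moves the defeats from rich Defenders to poor ones, and lowers the expected investments.

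\section{Correlated information}\label{sec:correlated}

Conditional independence typically fails when Attacker gathers intelligence in secret. He then has a noisy signal of Defender's wealth, and she does not know what it says.

\subsection{Equilibrium}

\begin{theorem}\label{thm:range}
In every equilibrium of every information structure, $P(W)<1/2$. For every $p\in(0,1/2)$, some regular information structure with bounded endowments and a rich Attacker has an equilibrium with $P(W)=p$.
\end{theorem}

The constant $1/e$ returns when each conflict is weighted by the wealth at stake. Define the \emph{wealth-weighted win rate} as
\[
V=\frac{E\big(R\,\one{i>j}\big)}{E(R)}.
\]

\begin{theorem}\label{thm:weighted}
In every equilibrium of every information structure, $V\leq1/e$. If Attacker is rich and the structure is regular, then $V$ is the same in all equilibria, and
\[
\frac{1}{E(R)}\int_0^1(1-e^{q-1})Q(q)\,dq\ \leq\ V\ \leq\ \frac1e.
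\]
For every distribution of $R$, a rich Attacker attains the lower bound when he is uninformed, and the upper bound under complete information.
\end{theorem}

\begin{corollary}\label{cor:monotone}
Among regular information structures that have a rich Attacker and admit an equilibrium, giving Attacker an additional signal weakly raises $V$, and giving Defender one weakly lowers it.
\end{corollary}

\subsection{Interpretation}

Once types are correlated, the share of conflicts won by Attacker is no longer pinned down. A robust prediction remains available if one counts the wealth of the defeated: in expectation, they hold at most $37\%$ of Defenders' initial wealth.

Theorem \ref{thm:weighted} also solves a design problem. Consider a third party that chooses a regular information structure, faces a rich Attacker, and wants to minimize $V$. For any distribution of wealth, no system of private messages does better than keeping Attacker uninformed.

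\section{The cost of conflict}\label{sec:cost}

Defender loses wealth both when she is defeated and when she pays for a successful defense. Let
\[
\gamma^*=\inf\frac{\Pi_D}{E(R)},
\]
where the infimum runs over all information structures, and hence all distributions of endowments, and over all their equilibria. Complete information gives $\gamma^*\leq1/e$.

\subsection{Equilibrium}

For $\lambda\in[0,1]$ and $\mu,z\in(0,1)$, let $m(z)=z+(1-z)\ln(1-z)$, and
\[
\kappa(\lambda,\mu,z)=\begin{cases}
\dfrac{1-\mu}{1-\lambda}&\lambda\leq\mu,\\[10pt]
\dfrac{\mu(1-z)}{\lambda-\mu z}&\lambda>\mu;
\end{cases}
\qquad\quad
\psi(\lambda,\mu,z)=z\,\kappa(\lambda,\mu,z)-m(z).
\]
For a finite nonnegative Borel measure $\nu$ on $[0,1]$, put
\[
\Lambda_\nu(\mu,z)=1-z-\int\psi(\lambda,\mu,z)\,\nu(d\lambda).
\]

\begin{theorem}\label{thm:cost}
Defender's worst-case share satisfies
\[
\gamma^*=\max_{\nu}\ \inf_{0<\mu,z<1}\Lambda_\nu(\mu,z)
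\qquad\text{and}\qquad
0.36<\gamma^*<\frac1e.
\]
\end{theorem}

\begin{corollary}\label{cor:waste}
In every equilibrium of every information structure, $E(i)+E(j)<0.64\,E(R)$.
\end{corollary}

\subsection{Interpretation}

The formula summarizes each type of Defender by two numbers: the share $z$ of her wealth that she expects to lose, and the share $\mu z$ that she invests. On Attacker's side, it uses only the requirement that he should not gain by multiplying all his attacks by a common factor $\lambda<1$. The function $(1-\lambda)\psi$ bounds his loss from doing so, per unit of Defender's wealth, and $\nu$ weights the different factors. The theorem says that these deviations alone determine the worst case.

The inequality $\gamma^*<1/e$ means that Defender can do strictly worse than against a rich and fully informed Attacker. In our construction, wealth is spread over many orders of magnitude, the two endowments are correlated, and Attacker invests all he has. Since he does not know which Defender he faces, a given attack only has to be worthwhile on average across many levels of wealth.

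The inequality $\gamma^*>0.36$ shows that this effect is small. No information structure lowers Defender's share, or raises the waste as a share of her expected wealth, by as much as $0.8$ percentage points relative to the $1/e$ benchmark.

\section{Conclusion and implications}\label{sec:conclusion}

The $1/e$-rules differ in how much they depend on information. Equal frequencies of abstention and victory require only a rich Attacker and regularity. Their common value is $1/e$ under conditional independence, and can otherwise be anywhere in $(0,1/2)$. The bound of $1/e$ on the wealth-weighted win rate needs none of these conditions. Neither does the conclusion that Defender keeps more than $36\%$ of her expected wealth. For experiments, this suggests a direct test: concealing Defender's endowment from a rich Attacker should change who is defeated and how much is spent, while leaving the win rate unchanged.

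Several questions remain. We have no closed form for $\gamma^*$. Our examples below $1/e$ use an Attacker whose endowment constrains him, and we do not know whether a rich Attacker can achieve the same. The constructions for Theorems \ref{thm:range} and \ref{thm:cost} use widely dispersed wealth, so tighter bounds may hold for a given distribution. Finally, we have assumed two risk-neutral players with a common prior who meet only once.

\newpage
\section*{Appendix: Proofs}

We begin with three observations about an arbitrary equilibrium. First, Attacker can abstain, so $\Pi_A\geq0$ and $E(i)\leq E(R)$. Second, Defender would not gain from investments above $R$ if they were allowed, since the formula for $\pi_D$ then gives at most zero. Likewise, a rich Attacker would not gain from $x>R_A$, which yields at most $E(R\mid t_A)-x<0$. We may thus ignore feasibility in deviations by Defender or by a rich Attacker. Third, conditioning on a public signal leaves each type's beliefs unchanged. The same strategies therefore form an equilibrium given almost every value of the signal.

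\begin{lemma}\label{lem:window}
In every equilibrium, for $0\leq y<x$,
\begin{equation}\label{eq:down}
E\big[(i-y)\one{y<i\leq x}\big]\leq E\big[(R-j)\one{y\leq j<i\leq x}\big]\leq E\big[(x-j)\one{y\leq j<x,\ i\leq x}\big].
\end{equation}
If Attacker is rich, then also
\begin{equation}\label{eq:up}
E\big[(j-y)\one{y<j<x,\ i\leq y}\big]\leq E\big[(R-j)\one{y<i\leq j<x}\big]\leq E\big[(x-i)\one{y<i<x}\big].
\end{equation}
\end{lemma}

\begin{proof}
If Attacker lowers every $i\in(y,x]$ to $y$, he saves $i-y$ and forgoes $(R-j)\one{y\leq j<i}$. If Defender raises every $j\in[y,x)$ to $x$, her payoff changes by $(R-j)\one{j<i\leq x}-(x-j)\one{i\leq x}$. Neither deviation is profitable, which gives \eqref{eq:down}.

If Defender lowers every $j\in(y,x)$ to $y$, her payoff changes by $(j-y)\one{i\leq y}-(R-j)\one{y<i\leq j}$. If Attacker raises every $i\in(y,x)$ to $x$, he pays $x-i$ and gains $(R-j)\one{i\leq j<x}$. This gives \eqref{eq:up}.
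\end{proof}

\begin{lemma}\label{lem:ties}
In every equilibrium, $P(i=x)=0$ for all $x>0$. If Attacker is rich and the information structure is regular, then $P(i=j)=0$.
\end{lemma}

\begin{proof}
By \eqref{eq:down}, $P(i=x)\leq P(y\leq j<x)$, which tends to zero as $y\uparrow x$.

For the second claim, condition on the public signal in the definition of regularity. By the first claim, the event $\{i=j>0\}$ is null under the product of the marginals, and hence under the true distribution. Finally, a rich Attacker does not gain by replacing $0$ with $\varepsilon$, so $E[R\,\one{i=j=0}]\leq\varepsilon$ for all $\varepsilon>0$. As $R>0$, ties at zero are null too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:balance}]
Let $f\geq0$ be continuous on $\mathbb R$, with compact support in $(0,\infty)$. In \eqref{eq:down}, put $x=y+\varepsilon$, multiply by $2f(y)/\varepsilon^2$, and integrate over $y>0$:
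\[
E\left[\frac{2}{\varepsilon^2}\int_{i-\varepsilon}^{i}(i-y)f(y)\,dy\right]\leq
E\left[\frac{2}{\varepsilon^2}\int_{j-\varepsilon}^{j}(y+\varepsilon-j)f(y)\one{i\leq y+\varepsilon}\,dy\right].
\]
Both expressions in brackets are bounded by $\max f$. As $\varepsilon\downarrow0$, they converge pointwise to $f(i)$ and $f(j)\one{i\leq j}$, respectively. Hence $Ef(i)\leq E[f(j)\one{i\leq j}]$. For a rich Attacker, the same operation on \eqref{eq:up} gives $E[f(j)\one{i<j}]\leq Ef(i)$. Since $f$ is arbitrary, these are the asserted inequalities between measures. Lemma \ref{lem:ties} gives the last statement.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:balance}]
Taking $B=(0,\infty)$ gives $P(i>0)\leq P(i\leq j)=1-P(W)$. Under richness and regularity, it gives $P(i>0)=P(i<j)=1-P(W)$. For the second relation, integrate the identity function against the measures in Theorem \ref{thm:balance}.
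\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:existence}]
The discrete games are finite and so have equilibria. Convergent subsequences exist by compactness. Along one, represent each type's strategy by its quantile function, so that $i_n\to i$ and $j_n\to j$ almost surely.

Inequality \eqref{eq:down} holds in each discrete game when $x,y$ are grid points. Approximating arbitrary $0\leq y<x$ by grid points and applying Fatou's lemma to both sides, we get
\[
E\big[(i-y)\one{y<i<x}\big]\leq E\big[(x-j)\one{y\leq j<x}\big].
\]
Letting $x\downarrow x_0>y$ gives $P(i=x_0)\leq P(y\leq j<x_0)$. Thus $i$ has no positive atoms. Since there are finitely many types, $P(i=j>0)=0$.

Next, let $x>0$ be a grid point below every positive value of $R_A$. Attacker does not gain by raising all smaller investments to $x$ when $R_A>0$. Together with \eqref{eq:down} for $y=0$, this yields
\[
E\big[(R-j_n)\one{i_n\leq j_n<x,\ R_A>0}\big]\leq x
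\qquad\text{and}\qquad
E\big[(R-j_n)\one{j_n<i_n\leq x}\big]\leq x.
\]
Add these, pass to the limit along grid points converging to a small $x>0$, and then let $x\downarrow0$. This gives $P(i=j=0,\ R_A>0)=0$. When $R_A=0$, Attacker loses in all the games. Hence $\one{i_n>j_n}\to\one{i>j}$ almost surely, and the win probability and each type's payoff converge.

Finally, approximate any feasible deviation $x$ from below by grid points $x_n$. For Attacker, $\liminf\one{x_n>j_n}\geq\one{x>j}$. For Defender and $x>0$, $\liminf\one{i_n\leq x_n}\geq\one{i<x}=\one{i\leq x}$ almost surely. By Fatou's lemma, neither deviation is profitable. Defender's deviation to $0$ follows by right-continuity of her payoff.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:independent}]
After conditioning on the public signal, $i$ and $j$ are independent. Let $G$ and $H$ be their distribution functions. Theorem \ref{thm:balance} says that $dG\leq G\,dH$ on $(0,\infty)$. By Lemma \ref{lem:ties}, $G$ is continuous on $[0,\infty)$. So for $x\geq0$ and $\eta>0$,
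\[
\ln\frac{1+\eta}{G(x)+\eta}=\int_{(x,\infty)}\frac{dG}{G+\eta}\leq1-H(x).
\]
Letting $\eta\downarrow0$ gives $G(x)\geq e^{H(x)-1}$. In particular, $P(i=0)\geq1/e$. Moreover, $H(j)$ stochastically dominates a uniform variable, so
\[
1-P(W)=E\,G(j)\geq\int_0^1e^{q-1}\,dq=1-\frac1e.
\]
If Attacker is rich, then $P(W)=P(i=0)$ by Corollary \ref{cor:balance}, and both must equal $1/e$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:uninformed}]
We have $\beta(q)\leq(1-e^{-q})Q(q)$ and $\beta(1)\leq E(R)$, so the strategies are feasible. The function $\beta$ is absolutely continuous, with $\beta'=Q-\beta>0$ almost everywhere. Attacker's payoff from $\beta(s)$ is $\int_0^s(Q-\beta)-\beta(s)=0$. Defender's payoff from $\beta(s)$ is $e^{s-1}(Q(q)-\beta(s))$. Its derivative in $s$ is $e^{s-1}(Q(q)-Q(s))$, so it is maximal at $s=q$. Neither player gains from exceeding $\beta(1)$.

Defender survives with probability $e^{q-1}$, which gives the first formula. The second follows from $\int_0^1e^{q-1}\beta(q)\,dq=\int_0^1(1-s)e^{s-1}Q(s)\,ds$.
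\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:range}]
Suppose that $P(W)\geq1/2$. Then $P(i=0)\geq1/2$ by Corollary \ref{cor:balance}, so $P(0<i\leq j)=0$. Defender thus survives only when $i=0$. Since she does not gain by always investing zero, $j=0$ almost surely on that event. Theorem \ref{thm:balance} now gives $P(i>0)=0$, a contradiction.

\emph{Construction.} Fix $w\in(0,1)$ and $L>1$, and let $\delta=(1-w)/3$. Choose $N\geq1/w$ with $e^{N\delta}\geq N+1$, and put $\beta(s)=e^{Ns}-1$. Iteration produces a bounded solution $g\geq0$ of
\begin{equation}\label{eq:renewal}
g(q)=\one{q<1}+\int_{\max(0,q-w)}^q g(t)\,dt\qquad(q\geq0),
\end{equation}
with $\int_0^\infty g=\sum_{n\geq0}w^n=1/(1-w)$. Apart from a downward jump at $1$, $g$ is locally absolutely continuous with $g'\leq g$. Hence $e^{-q}g(q)$ is nonincreasing.

Let $p=(1+\int_0^Lg)^{-1}$. Attacker's type $t$ equals $0$ with probability $p$, and has density $pg$ on $(0,L]$. Given $t$, Defender has an \emph{ordinary} type $q\in(0,L)$ with sub-probability density $h(t,q)$. Here $h(0,q)=\one{q<1}$, and for $t>0$,
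\[
h(t,q)=\one{t-\delta\leq q<t+w}+2\cdot\one{t-2\delta\leq q<t-\delta}.
\]
We set $h(t,q)=0$ for $q\geq L$. For $t>0$, the total mass is at most $w+3\delta=1$. With the remaining probability, Defender is \emph{weak}: her endowment is uniform on $(0,\beta(t))$, and she observes only this endowment and that she is weak. Ordinary type $q$ has endowment $\beta(q)+\beta'(q)$, and $R_A=\beta(L)+\beta'(L)$. Endowments are bounded and Attacker is rich. The types have a density with respect to a product measure, so the structure is regular.

We claim that it is an equilibrium for Attacker to invest $\beta(t)$, ordinary Defenders $\beta(q)$, and weak Defenders zero. Weak Defenders lose whatever they do.

\emph{Attacker.} Investing $\beta(s)$ with $s>0$ yields a nonnegative constant from weak Defenders, plus
\[
\int_0^s\big(h(t,q)-1\big)\beta'(q)\,dq.
\]
The integrand is nonpositive for $q>t$, so raising the investment does not pay. Lowering it from $\beta(t)$ to $\beta(s)$ loses at least $\int_s^t(h-1)\beta'$. This is clearly nonnegative if $s\geq t-2\delta$. Otherwise, it is at least $\beta(t-\delta)-2\beta(t-2\delta)$, which is nonnegative because $e^{N\delta}\geq2$.

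\emph{Ordinary Defender.} Type $q$ assigns to the event $\{t\leq s\}$ a probability proportional to
\[
\Phi(s)=\one{q<1}+\int_0^{\min(s,L)}g(t)h(t,q)\,dt,
\]
and $\Phi(q)=g(q)$ by \eqref{eq:renewal}. Her payoff from $\beta(q+x)$, for $x\geq-q$, is proportional to
\[
\Phi(q+x)\left[1-\frac{e^{Nx}-1}{N}\right].
\]
We show that this is at most $g(q)$. For $x\geq\delta$, the bracket is nonpositive. For $0<x<\delta$, the bracket is at most $1-x\leq e^{-x}$, while $\Phi(q+x)\leq g(q)+\int_q^{q+x}g\leq g(q)e^x$. For $x<0$, let $y=\min(-x,w)$. The bracket is at most $1+\min(-x,1/N)\leq e^y$, while $\Phi(q+x)=g(q)-\int_{q-y}^qg\leq g(q)e^{-y}$. This proves the claim.

By Corollary \ref{cor:balance}, $P(W)=P(i=0)=p$. As $L\to\infty$, $p$ tends to $(1-w)/(2-w)$, so $p$ can be arbitrarily close to $0$ or to $1/2$. A public lottery between two such structures gives every intermediate value.
\end{proof}

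\begin{proof}[Proof of Theorem \ref{thm:weighted}]
Write $l=1-1/e$. Following \citet{syrgkanis13}, let Defender deviate to $yR$, where $y$ has density $1/(1-y)$ on $(0,l)$. Then
\[
\Pi_D\geq E\int_0^lR\,\one{i\leq yR}\,dy\geq l\,E(R)-E(i).
\]
By Corollary \ref{cor:balance},
\[
E\big(R\,\one{i\leq j}\big)=\Pi_D+E\big(j\,\one{i\leq j}\big)\geq\Pi_D+E(i)\geq l\,E(R).
\]
Thus $V\leq1/e$.

Now assume richness and regularity, and define
\[
U(i,j)=\pi_A(i,j)+j=R-i-\pi_D(i,j)=R\,\one{i>j}+j\,\one{i\leq j}-i.
\]
The first two expressions show that every equilibrium is a saddle point of $E(U)$, with Attacker maximizing. The third, together with Corollary \ref{cor:balance}, shows that its value is $V\,E(R)$. All saddle points have the same value.

Attacker can ignore his type and use the strategy of Proposition \ref{prop:uninformed}. Against it, Defender's best payoff depends only on $R$, and she attains it in that proposition. The second expression for $U$ therefore shows that Attacker guarantees at least the value of the uninformed game. This is the lower bound. Proposition \ref{prop:uninformed} shows that it is attained. Applying the proposition for each publicly known $R$ shows that the upper bound is attained.
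\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:monotone}]
Let $(i,j)$ and $(i',j')$ be equilibria before and after Attacker receives the signal. The strategy $i$ remains available to him, and Defender's strategy set is unchanged. So $EU(i',j')\geq EU(i,j')\geq EU(i,j)$. The argument for Defender is symmetric.
\end{proof}

Theorem \ref{thm:cost} requires four lemmas. Throughout, we measure investments relative to Defender's wealth, writing $a=i/R$ and $b=j/R$. Note that $0\leq\kappa\leq1$. For $z\in(0,1)$, let $G_z$ be the distribution on $[0,z]$ with distribution function $(1-z)/(1-x)$. Its mean is $m(z)$; see also \citet[Lemma 1]{feldman16}. If $a$ has distribution $G_z$, every $b\in[0,z]$ is a best response for Defender, and leaves her the share $1-z$. Substituting the distribution function shows that for $b=\mu z$ and $\lambda\in[0,1)$,
\begin{equation}\label{eq:exact}
\int\big[(1-b)\one{\lambda a\leq b<a}-(1-\lambda)a\big]\,G_z(da)=(1-\lambda)\,\psi(\lambda,\mu,z).
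\end{equation}
The integrand is Attacker's loss, per unit of $R$, from replacing $i$ with $\lambda i$.

\begin{lemma}\label{lem:lower}
If $\Lambda_\nu\geq\gamma$ on $(0,1)^2$, then $\Pi_D\geq\gamma E(R)$ in every equilibrium.
\end{lemma}

\begin{proof}
We first extend the hypothesis to the closed square. For $(\mu,z)\in[0,1]^2$, define $\kappa$ by the same formula when $\lambda<1$, and by the limit $\lambda\uparrow1$ when $\lambda=1$. Put $m(1)=1$. For $\mu\in(0,1)$, $\Lambda_\nu$ is continuous in $z\in[0,1]$. For $\mu=1$, we have $\kappa=0$, so $\Lambda_\nu(1,z)\geq\Lambda_\nu(1/2,z)$. For $\mu=0$, we have $\kappa=\one{\lambda=0}$, so $\Lambda_\nu(0,z)\geq\Lambda_\nu(\mu',z)-\mu'\nu(\{0\})$ for all $\mu'\in(0,1)$. Hence $\Lambda_\nu\geq\gamma$ on $[0,1]^2$.

Condition on Defender's type and random number, and let $F$ be the conditional distribution function of $a$. Define $z$ by $1-z=(1-b)F(b)$, so that $\Pi_D=E[R(1-z)]$ and $b\leq z$. Let $\mu=b/z$, with $\mu=0$ if $z=0$. Since $b$ is a best response,
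\[
F(x)\leq\frac{1-z}{1-x}\qquad(0\leq x<1).
\]
The conditional mean of $a$ is therefore at least $m(z)$. Fix $\lambda\in[0,1)$. The conditional expectation of $(1-b)\one{\lambda a\leq b<a}$ is at most $(1-b)(1-F(b))=z-b$. If $\lambda>\mu$, then $\lambda>b$, and this expectation equals
\[
(1-b)F(b/\lambda)-(1-z)\leq\frac{(1-\lambda)\,b\,(1-z)}{\lambda-b}.
\]
In either case, it is at most $(1-\lambda)z\kappa(\lambda,\mu,z)$.

Replacing $i$ with $\lambda i$ is feasible for Attacker, and is not profitable. Hence $E[R\,\psi(\lambda,\mu,z)]\geq0$ for all $\lambda<1$. By dominated convergence, the same holds for $\lambda=1$. Consequently,
\[
\Pi_D=E\big[R\,\Lambda_\nu(\mu,z)\big]+\int E\big[R\,\psi(\lambda,\mu,z)\big]\,\nu(d\lambda)\geq\gamma E(R).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:upper}
If no $\nu$ satisfies $\Lambda_\nu\geq\gamma$ on $(0,1)^2$, then some information structure has an equilibrium with $\Pi_D<\gamma E(R)$.
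\end{lemma}

\begin{proof}
\emph{Step 1: a finite mixture.} In $C([0,1])\times\mathbb R$, take the convex hull of the points $(\psi(\cdot,\mu,z),\gamma-1+z)$ with $\mu,z\in(0,1)$. Suppose that it misses the open cone of strictly positive pairs. By the Hahn--Banach and Riesz theorems, there are a finite measure $\nu\geq0$ and a number $\alpha\geq0$, not both zero, such that
\[
\int\psi(\lambda,\mu,z)\,\nu(d\lambda)+\alpha(\gamma-1+z)\leq0\qquad\text{for all }\mu,z\in(0,1).
\]
For $z\leq1/2$ we have $\kappa(\cdot,1/2,z)\geq1/3$, while $m(z)=O(z^2)$. So $\psi(\cdot,1/2,z)>0$ for small $z$, which rules out $\alpha=0$. But then $\Lambda_{\nu/\alpha}\geq\gamma$, contrary to the hypothesis. There are therefore finitely many points $(\mu_k,z_k)$ and probabilities $p_k$ with
\begin{equation}\label{eq:mixture}
\sum_kp_k\,\psi(\lambda,\mu_k,z_k)>0\quad\text{for all }\lambda\in[0,1],\qquad\quad\sum_kp_k(1-z_k)<\gamma.
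\end{equation}

\emph{Step 2: the information structure.} Let $b_k=\mu_kz_k$, $\underline b=\min_kb_k$, and $C=\max_k1/(1-z_k)$. Take $K>1/\underline b$. We describe the prior as a finite measure, since normalizing it changes neither incentives nor $\Pi_D/E(R)$. Defenders belong to three populations.
\begin{itemize}
\item In the main population, $R$ has density $R^{-2}$ on $[1,K]$. Independently, $(b,z)=(b_k,z_k)$ with probability $p_k$.
\item For each $\rho\in\{1,K\}$, an auxiliary population has mass $n_\rho$, endowment $R=2\rho$, and $z=1/2$. In it, $b$ has density $1/((1-b)\ln2)$ on $(0,1/2)$. The masses are $n_1=10C$ and $n_K=10C/(\underline b^2K)$.
\end{itemize}
Defender observes her population and $(R,b,z)$, and invests $bR$. Given her type, $a=R_A/R$ has distribution $G_z$. Attacker observes only $R_A$, and invests all of it. By the defining property of $G_z$, Defender is playing a best response, and she earns $(1-z)R$.

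\emph{Step 3: Attacker's incentives.} An Attacker with $R_A=0$ has no choice. One with $R_A=i>0$ can only deviate to $\lambda i$, with $\lambda\in[0,1)$. We compute each population's contribution to his expected loss, multiplied by the density of $i$. Almost surely, $i<K$.

Let $g_k(a)=(1-z_k)(1-a)^{-2}\one{0<a<z_k}$, so that $g_k\leq C$. In class $k$ of the main population, $(i,a)$ has density $p_k\,a\,g_k(a)/i^2$ on $\{i/K\leq a\leq i\}$, and $R=i/a$. The main population thus contributes
\[
D(i,\lambda)=\frac1i\sum_kp_k\int_{i/K}^{i}\big[(1-b_k)\one{\lambda a\leq b_k<a}-(1-\lambda)a\big]g_k(a)\,da.
\]
If $1\leq i\leq\underline bK$, the integral omits only values $a<\underline b$, where the bracket is nonpositive. Then $D(i,\lambda)\geq0$ by \eqref{eq:exact} and \eqref{eq:mixture}. For every $i>0$, dropping the first term of the bracket gives
\[
D(i,\lambda)\geq-(1-\lambda)\,i\,C\min(1,i^{-2}).
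\]

In auxiliary population $\rho$, positive attacks lie in $(0,\rho)$, where their density is at least $n_\rho/(4\rho)$. Given such an attack, the loss from deviating is
\[
R\int_{\lambda a}^a\frac{db}{\ln2}-(1-\lambda)i=\left(\frac1{\ln2}-1\right)(1-\lambda)i\geq\frac25(1-\lambda)i.
\]
This population therefore contributes at least $(1-\lambda)\,i\,n_\rho/(10\rho)$ on $(0,\rho)$, and zero elsewhere. By the choice of masses, population $1$ offsets any negative $D$ on $(0,1)$, and population $K$ does so on $(\underline bK,K)$. The strategies form an equilibrium.

\emph{Step 4: Defender's share.} The main population has total wealth $\ln K$ and total payoff $\ln K\sum_kp_k(1-z_k)$. The auxiliary populations have total wealth $20C(1+\underline b^{-2})$, which does not depend on $K$. As $K\to\infty$, $\Pi_D/E(R)$ thus tends to $\sum_kp_k(1-z_k)<\gamma$.
\end{proof}

\begin{lemma}\label{lem:certificate}
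Some $\nu$ satisfies $\Lambda_\nu\geq0.3605$ on $(0,1)^2$.
\end{lemma}

\begin{proof}
Let $\nu$ consist of the following six atoms, with total mass $M=1.36$:
\[
\begin{array}{c|cccccc}
\lambda&0&0.3&0.5&0.7&0.85&1\\\hline
\nu(\{\lambda\})&0.57&0.064&0.052&0.052&0.052&0.57
\end{array}
\]
Write $T_\mu(z)=z\int\kappa(\lambda,\mu,z)\,\nu(d\lambda)$, so that $\Lambda_\nu=1-z+Mm(z)-T_\mu(z)$. For fixed $z$, $T_\mu(z)$ is continuous in $\mu$, with limit $0.57z$ at both $\mu=0$ and $\mu=1$. We use these limits as its endpoint values. Both branches of $\kappa$ are convex in $\mu$, so $T_\mu(z)$ is convex between consecutive atoms. It therefore suffices to consider the six atoms as values of $\mu$.

For fixed $\mu$, $T_\mu$ is concave in $z$. Indeed, terms with $\lambda\leq\mu$ are linear. For $\lambda>\mu$, the derivative $\partial_z\kappa=-\mu(\lambda-\mu)/(\lambda-\mu z)^2$ is negative and decreasing, so $z\kappa$ is concave. Let $\tau=T_\mu(0.64)$, $\sigma=T'_\mu(0.64)$, and $u=1-z$. Bounding $T_\mu$ by its tangent, and then minimizing over $u>0$, gives
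\begin{align*}
\Lambda_\nu&\geq(1+\sigma)u+M(1-u+u\ln u)-\tau-0.36\,\sigma\\
&\geq M\big(1-e^{-(1+\sigma)/M}\big)-\tau-0.36\,\sigma.
\end{align*}
Direct evaluation, rounded to the digits shown, yields
\[
\begin{array}{c|ccccc}
\mu&0\text{ or }1&0.3&0.5&0.7&0.85\\\hline
\tau&0.36480&0.36929&0.36857&0.36764&0.36820\\
\sigma&0.57000&0.41046&0.33488&0.30140&0.35163\\
\text{lower bound}&0.3613&0.3609&0.3612&0.3615&0.3618
\end{array}
\]
Every lower bound exceeds $0.3605$.
\end{proof}

\begin{lemma}\label{lem:strict}
No $\nu$ satisfies $\Lambda_\nu\geq1/e$ on $(0,1)^2$.
\end{lemma}

\begin{proof}
Suppose that $\nu$ does. Let $M$ be its mass, and $l=1-1/e$. In the variables $0<b<z<1$, we have $\Lambda_\nu(b/z,z)=1-z+Mm(z)-T(b,z)$, where
\[
T(b,z)=\int_{\lambda\leq b/z}\frac{z-b}{1-\lambda}\,\nu(d\lambda)+\int_{\lambda>b/z}\frac{b(1-z)}{\lambda-b}\,\nu(d\lambda).
\]

Let $b$ have density $1/(1-b)$ on $(0,l)$, as it does under complete information. For every $a\in[0,l]$, the integrand in \eqref{eq:exact} then has mean zero. Hence $\psi(\lambda,b/l,l)$ has mean zero for each $\lambda<1$, and by bounded convergence also for $\lambda=1$. So $\Lambda_\nu(b/l,l)$ has mean $1/e$. It is continuous in $b$ and at least $1/e$, so it equals $1/e$ for every $b\in(0,l)$. For each such $b$, we conclude that $T(b,l)=Mm(l)$, and that $z\mapsto\Lambda_\nu(b/z,z)$ has a minimum at $z=l$.

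Define
\[
I(b)=\int_{\lambda\leq b/l}\frac{\nu(d\lambda)}{1-\lambda},\qquad J(b)=\int_{\lambda>b/l}\frac{b}{\lambda-b}\,\nu(d\lambda).
\]
The integrand of $T(b,z)$ is Lipschitz in $z$ near $l$, uniformly in $\lambda$, and is differentiable at $l$ unless $\lambda=b/l$. If $b/l$ is not an atom of $\nu$, it follows that $\partial_zT(b,l)=I(b)-J(b)$. Since $m(l)=1-2/e$ and $m'(l)=1$, for all but countably many $b$ we obtain
\[
(l-b)I(b)+\frac{J(b)}e=M\left(1-\frac2e\right)\qquad\text{and}\qquad I(b)-J(b)=M-1.
\]
Eliminating $J$ gives $I(b)=c/(1-b)$, where $c=Ml-1/e$. The integrand of $J$ is at most $l/(1-l)$, so $J(b)\to0$ as $b\downarrow0$ by bounded convergence. Therefore $c=M-1$. It follows that $M=e-1$, $c=e-2>0$, and $J(b)=cb/(1-b)$ for all but countably many $b$.

By right-continuity, the formula for $I$ holds on all of $(0,l)$. Thus $\nu$ has density $cl(1-\lambda)/(1-l\lambda)^2$ on $(0,1)$, which is at least $cl/2$ on $(0,1/2)$. But then
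\[
\frac{J(b)}b\geq\frac{cl}2\int_{b/l}^{1/2}\frac{d\lambda}\lambda\longrightarrow\infty\qquad\text{as }b\downarrow0,
\]
contradicting $J(b)/b=c/(1-b)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cost}]
By Lemmas \ref{lem:lower} and \ref{lem:upper}, $\gamma^*\geq\gamma$ if and only if some $\nu$ satisfies $\Lambda_\nu\geq\gamma$ on $(0,1)^2$. This proves the formula, and taking $\gamma=\gamma^*$ shows that the maximum is attained. Lemma \ref{lem:certificate} gives $\gamma^*>0.36$, and Lemma \ref{lem:strict} gives $\gamma^*<1/e$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:waste}]
Since $\pi_A+\pi_D=R-i-j$ and $\Pi_A\geq0$, we have
\[
E(i)+E(j)\leq E(R)-\Pi_D\leq(1-\gamma^*)E(R)<0.64\,E(R).\qedhere
\]
\end{proof}

\end{document}
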